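# The Exact Limit of Experimental Design: Minimax Excess Variance with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest worst-case excess variance that an experimental design can achieve over a Sobolev ball of outcome models. The formula is exact up to a factor $1+o(1)$ as the number of covariates $d$ grows, uniformly in the sample size $n$. It turns the impossibility theorem of Cytrynbaum (2026) into an asymptotic equality and reveals a phase transition. Asymptotically, no design improves on the worst case of independent coin flips when $n\le(e/2)^d$, while a strict improvement is possible at every larger exponential rate. A single Gram-Schmidt walk design attains the limit for every smoothness order. We also show that the impossibility theorem relies on unbounded outcome models, and we prove an exact version for bounded models under a periodic norm.

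## 1 Introduction

An experimenter who observes covariates before assigning treatment can use them to lower the variance of a treatment effect estimate. With a fixed number of covariates, matched pairs asymptotically removes all the variance that they predict (Bai, Romano and Shaikh, 2022). With many covariates, some of it may survive under every design. This paper computes how much.

Cytrynbaum (2026) measures what survives by the excess variance over the Hahn (1998) bound. Let $R_{n,d}(s)$ be its minimax value over a dimension-normalized Sobolev ball of order $s$. His main impossibility theorem and its companion upper bound (Theorems 4.9 and 4.7) state that, for $n\ge2$,

$$c_0\,n^{-2s/d}\le R_{n,d}(s)\le C\,(\log n/n)^{(2s/d)\wedge1}.\tag{1.1}$$

When $d$ is proportional to $\log n$, both sides are of constant order, so the value of balancing depends on constants that (1.1) leaves open. These bounds do not say when balancing starts to help. They also fix the sample size needed for a given precision only up to a factor exponential in $d$.

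We prove that, as $d\to\infty$ and uniformly in $n$,

$$R_{n,d}(s)=(4\overline p+o(1))\Big[1+\Lambda\Big(\frac{\log n}{d}\Big)\Big]^{-s}.\tag{1.2}$$

Here $\overline p$ bounds the covariate density, and $\Lambda$ is the value of a variational problem on the unit interval.

Our contributions are as follows.

1. Section 3 establishes (1.2). The function $\Lambda$ equals $\pi^2$ up to $\log(e/2)$ and increases strictly afterwards. Worst-case gains from balancing therefore end at $d\approx3.26\log n$. For $1\ll d\ll\log n$, the formula reduces to $4\overline p\,(e/2\pi)^sn^{-2s/d}$.
2. Section 4 constructs a design that attains (1.2) without knowing the smoothness or the covariate law. Its kernels stratify units on a scalar score and balance a heat kernel within each stratum.
3. Section 5 shows that the impossibility result disappears if the outcome models in this Sobolev ball are uniformly bounded. We then recover it for bounded models, with an exact constant, by measuring smoothness on the torus.

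### 1.1 Related Literature

The closest work is Cytrynbaum (2026), whose model and criterion we use unchanged. His lower bound isolates one unit in a small cell. Our hard instances instead consist of many orthogonal functions on a region that holds too few units to balance them. The link between estimator variance and function imbalance goes back to Kallus (2018). Sudijono, Dobriban and Tchetgen Tchetgen (2026) study sharp minimax theory for a different formulation of the randomized experiment.

We use the Gram-Schmidt walk (GSW) of Bansal et al. (2019) and its covariance bound from Harshaw et al. (2024). Kernelization is due to Harshaw (2021), and the resulting oracle inequality for excess variance to Cytrynbaum (2026). What is new in our design is the choice of kernels.

The search for exact minimax constants over Sobolev balls follows Pinsker (1980). Kühn, Mayer and Ullrich (2016) study how periodic Sobolev approximation numbers depend on dimension, and the lattice count in our periodic result is classical (Mazo and Odlyzko, 1990). Counting dimensions in this way does not give (1.2), as Remark 3.6 explains.

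Our lower bound adapts the cut-norm argument of Rudelson and Vershynin (2007). The basic properties of $\Lambda$ rest on entropy inequalities of Holevo (1973) and Frank and Lieb (2012).

## 2 Setup

The units $(\psi_i,Y_i(0),Y_i(1))$, $i\le n$, are iid with law $P$ and have square-integrable outcomes. The covariate $\psi$ has a density $p$ on $Q=[0,1]^d$ with $0<\underline p\le p\le\overline p<\infty$. These bounds do not depend on $n$ or $d$. If either equals one, the density is uniform and we set both equal to one.

A design $\sigma\in\mathcal D_n$ draws $Z\in\{-1,1\}^n$ independently of the potential outcomes given $\psi_{1:n}$, with $E[Z|\psi_{1:n}]=0$. Unit $i$ is treated if $Z_i=1$, and $Y_i$ is its observed outcome. The estimator is $\widehat\theta=(2/n)\sum_iZ_iY_i$.

Let $V^*(P)$ be the Hahn bound and let $m(\psi)=E[(Y(1)+Y(0))/2\,|\,\psi]$ be the outcome model. By Proposition 2.3 of Cytrynbaum (2026),

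$$\mathcal V_n(\sigma,P)\equiv n\operatorname{Var}(\widehat\theta)-V^*(P)=\frac4nE\Big[\Big(\sum_{i=1}^nZ_im(\psi_i)\Big)^2\Big].\tag{2.1}$$

With the unitary Fourier transform, define

$$\|m\|_{H^s_{\rm av}}^2=\int_{\mathbb R^d}|\widehat m(\omega)|^2\big(1+|\omega|^2/d\big)^s\,d\omega.$$

The class $\mathcal P_d^s$ consists of the laws whose outcome model extends to $\mathbb R^d$ with norm at most one. We study

$$R_{n,d}(s)=\inf_{\sigma\in\mathcal D_n}\sup_{P\in\mathcal P_d^s}\mathcal V_n(\sigma,P),$$

and we write $\alpha_{n,d}=(\log n)/d$.

## 3 The Exact Limit of Covariate Balance

### 3.1 The Balanceable Bandwidth

The limit depends on how high a frequency a design can balance. We describe this frequency through functions of one variable. Recall that $H_0^1(0,1)$ consists of the functions that have a square-integrable derivative and vanish at both endpoints.

**Definition 3.1 (Ensembles).** An *ensemble* $\rho$ is a finite list of real $L^2$-orthonormal functions $\phi_k\in H_0^1(0,1)$ with positive weights $\lambda_k$ summing to one. Its density is $q_\rho=\sum_k\lambda_k\phi_k^2$. Its energy, entropy and concentration are

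$$\mathcal E(\rho)=\sum_k\lambda_k\int_0^1(\phi_k')^2,\qquad S(\rho)=-\sum_k\lambda_k\log\lambda_k,\qquad D(\rho)=\int_0^1q_\rho\log q_\rho.$$

Put $J=S+D$. For $\alpha\in\mathbb R$, the *balanceable bandwidth* is

$$\Lambda(\alpha)=\inf\{\mathcal E(\rho):J(\rho)\ge\alpha\}.\tag{3.1}$$

For intuition, draw one function from $\rho$ for each covariate and multiply them. This yields about $e^{dS}$ typical outcome models, mutually orthogonal and with squared frequency near $d\mathcal E$. They concentrate on a common region of volume about $e^{-dD}$, which holds about $ne^{-dD}$ units. The models outnumber these units when $\alpha_{n,d}<J$.

**Proposition 3.2 (Shape of the Bandwidth).** *The function $\Lambda$ is finite, nondecreasing and convex on $\mathbb R$, hence continuous. Moreover:*

*(i) $\Lambda(\alpha)=\pi^2$ for $\alpha\le\log(e/2)$, and $\Lambda$ is strictly increasing on $[\log(e/2),\infty)$.*

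*(ii) $\Lambda(\alpha)\ge(2\pi/e)e^{2\alpha}$, and the ratio of the two sides tends to one as $\alpha\to\infty$.*

### 3.2 Sharp Impossibility Result

Our main theorem says that the obstruction just described accounts for the entire minimax excess variance. Write

$$v_s(\alpha)=4\overline p\,(1+\Lambda(\alpha))^{-s}.$$

**Theorem 3.3 (Exact Minimax Excess Variance).** *For every $s>0$,*

$$\lim_{d\to\infty}\ \sup_{n\ge1}\left|\frac{R_{n,d}(s)}{v_s(\alpha_{n,d})}-1\right|=0.$$

The lower bound uses one covariate density for each $(n,d)$, so revealing that density to the experimenter does not weaken it.

Let $R_d^{\rm iid}(s)$ be the worst-case excess variance of independent fair coin flips. It does not depend on $n$.

**Corollary 3.4 (Phase Transition).** *If $d\to\infty$ and $\alpha_{n,d}\to\alpha<\infty$, then*

$$\frac{R_{n,d}(s)}{R_d^{\rm iid}(s)}\to\Big(\frac{1+\pi^2}{1+\Lambda(\alpha)}\Big)^s.$$

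*The limit equals one if and only if $\alpha\le\log(e/2)$.*

The threshold is the same for all smoothness orders and density bounds. The theorem also gives explicit answers in two other forms.

**Corollary 3.5 (Sharp Constant and Sample Size).** *Let $d\to\infty$.*

*(i) If $d=o(\log n)$, then $R_{n,d}(s)\sim4\overline p\,\big(\tfrac{e}{2\pi}\big)^sn^{-2s/d}$.*

*(ii) Fix $0<v<4\overline p(1+\pi^2)^{-s}$, and let $\alpha_v$ solve $v_s(\alpha_v)=v$. The smallest $n$ with $R_{n,d}(s)\le v$ is $\exp\{(\alpha_v+o(1))d\}$.*

**Remark 3.6 (Dimension Counting).** One might expect a design to remove any $o(n)$-dimensional space of outcome models, so that the limit would be given by a Kolmogorov width. This is false. If $\alpha_{n,d}\to\alpha>0$, some space of dimension $o(n)$ approximates the whole ball in $L^2(Q)$ with limiting squared error strictly below $(1+\pi^2)^{-s}$ (Appendix A.4). Yet for $\alpha\le\log(e/2)$, no design realizes this gain. The term $D$ in (3.1) records the missing constraint, which is that the units must lie where the functions have their mass.

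## 4 A Design That Attains the Limit

GSW balances functions of small norm in the reproducing kernel Hilbert space of a kernel $K$ with $K(x,x)\le1$. Write $\|g\|_K$ for this norm. We need kernels under which every function with frequencies $|\omega|^2\le dL$ has an approximation of squared norm much smaller than $n$, for any $L$ below $\Lambda(\alpha_{n,d})$.

### 4.1 Stratified Heat Kernels

Take $b,\delta>0$ and a continuous function $U$ on $I=[-\delta,1+\delta]$. Let $(\mu_j,\phi_j)$ be the Dirichlet eigenpairs of $-b\,\partial^2-U$ on $I$. Define

$$h(x,y)=\sum_je^{-\mu_j}\phi_j(x)\phi_j(y),\qquad c=\max_{x\in I}h(x,x)e^{-U(x)}.$$

Give $x\in Q$ the score $T(x)=\sum_{j=1}^dU(x_j)$ and the stratum $\ell(x)=\lfloor T(x)\rfloor$. The *stratified heat kernel* is

$$K(x,y)=1\{\ell(x)=\ell(y)\}\;e^{-\ell(x)-1}c^{-d}\prod_{j=1}^dh(x_j,y_j).\tag{4.1}$$

It is positive semidefinite, and $K(x,x)\le1$.

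**Proposition 4.1 (Approximation).** *Fix $(b,\delta,U)$ and $L,\gamma,\epsilon>0$. There is a constant $C$ such that the following holds for all large $d$. If $F$ is real, $\|F\|_{L^2(\mathbb R^d)}\le1$, and $\widehat F$ vanishes outside $\{|\omega|^2\le dL\}$, then some $g$ satisfies*

$$\|F-g\|_{L^2(Q)}\le\epsilon,\qquad\|g\|_K^2\le Cd\,\big(c\,e^{bL+2\gamma}\big)^d.$$

Thus the kernel balances bandwidth $L$ once $\alpha_{n,d}$ exceeds $\log c+bL$. A suitable $U$ makes this condition match (3.1).

**Proposition 4.2 (Choice of Score).** *If $0<L<\Lambda(\alpha)$, there is a triple $(b,\delta,U)$ with $\log c+bL<\alpha$.*

The proof chooses $e^U$ nearly proportional to the diagonal of the heat kernel that $U$ itself generates. Equalizing a diagonal in this way is in the spirit of the equivalence theorem of Kiefer and Wolfowitz (1960).

### 4.2 Exact Adaptation

Enumerate the rational pairs $(a_j,L_j)$, $j\ge1$, with $0<L_j<\Lambda(a_j)$. For each, fix a triple from Proposition 4.2 and let $K_j$ be the kernel (4.1). To cover $\alpha_{n,d}\to\infty$, add

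$$K_0(x,y)=\int_0^1\exp\big(-uL_0|x-y|^2/2\big)\,du,\qquad L_0=(2\pi/e)\,n^{2/d}.$$

Let $\sigma^*$ be GSW with Gram matrix

$$\Gamma=\frac d{d+1}I_n+\frac1{(d+1)^2}\sum_{j=0}^d\big[K_j(\psi_i,\psi_{i'})\big]_{i,i'\le n}.\tag{4.2}$$

The design depends on none of $s$, $\underline p$ and $\overline p$.

**Theorem 4.3 (Exactly Adaptive Design).** *The design $\sigma^*$ belongs to $\mathcal D_n$, and for every $s>0$,*

$$\limsup_{d\to\infty}\ \sup_{n\ge1}\ \sup_{P\in\mathcal P_d^s}\frac{\mathcal V_n(\sigma^*,P)}{v_s(\alpha_{n,d})}\le1.$$

**Remark 4.4 (Computation).** The triples are one-dimensional objects that do not depend on $n$, $d$ or the data. Given evaluations of the kernels, the design runs in time polynomial in $n$ and $d$. We obtain the triples from a fixed point theorem and do not analyze the cost of computing them.

## 5 Bounded Outcome Models

The hard instances for Theorem 3.3 are large on regions of small probability, as are those in Cytrynbaum (2026). This cannot be avoided within $\mathcal P_d^s$.

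**Proposition 5.1 (Bounded Models Are Easy).** *Fix $s,B>0$. Under independent coin flips, the supremum of $\mathcal V_n$ over $P\in\mathcal P_d^s$ with $|m|\le B$ on $Q$ tends to zero as $d\to\infty$.*

The reason is that the norm also charges $m$ outside the cube, and most of a high-dimensional cube is near its boundary. To remove this effect, let $m_k$ denote the Fourier coefficients of $m$ on $Q$ and put

$$\|m\|_{\rm per}^2=\sum_{k\in\mathbb Z^d}|m_k|^2\big(1+4\pi^2|k|^2/d\big)^s.$$

Let $R^{\rm per}_{n,d}(s,B)$ be the minimax excess variance over laws with $\|m\|_{\rm per}\le1$ and $|m|\le B$. Define

$$\vartheta(b)=\sum_{k\in\mathbb Z}e^{-4\pi^2bk^2},\qquad\Lambda_{\rm per}(\alpha)=\sup_{b>0}\frac{\alpha-\log\vartheta(b)}b.$$

**Theorem 5.2 (Impossibility for Bounded Models).** *There is a finite $B_0$, depending only on $(\underline p,\overline p)$, with the following property. If $s>0$, $B\ge B_0$, $d\to\infty$ and $\alpha_{n,d}\to\alpha\in(0,\infty)$, then*

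$$R^{\rm per}_{n,d}(s,B)\to4\overline p\,(1+\Lambda_{\rm per}(\alpha))^{-s}>0.$$

The barrier at $d\asymp\log n$ therefore also holds for bounded outcome models, with a different constant.

## 6 Discussion

For an unstructured Sobolev ball, the value of covariate balance is governed by $(\log n)/d$ through a single function. That value is asymptotically zero beyond about $3.26\log n$ covariates. This is a worst-case statement. Balancing can still help greatly for particular outcome models, such as the additive models of Cytrynbaum (2026).

Our formulas are asymptotic in $d$. We do not give a rate for the $o(1)$ term or the exact constant in fixed dimension. A numerical study of $\Lambda$ and of the kernels (4.1) would show how quickly the limit becomes informative.

## Appendix A: Proofs

**Notation.** We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, $|A|$ for volume, and $x_+=\max(x,0)$. Members of $H_0^1(0,1)$ are extended by zero. We use the standard fact that $\|g\|_K$ is the least constant for which

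$$\Big|\sum_iu_ig(x_i)\Big|\le\|g\|_K\Big(\sum_{i,j}u_iu_jK(x_i,x_j)\Big)^{1/2}\tag{A.1}$$

holds for all finite collections of points $x_i$ and reals $u_i$.

If $\|m\|_{H^s_{\rm av}}\le1$, let $m^L$ be its Fourier truncation to $\{|\omega|^2\le dL\}$. Then

$$\|m^L\|_2\le1,\qquad\|m-m^L\|_2^2\le(1+L)^{-s}.\tag{A.2}$$

### A.1 The Balanceable Bandwidth

**Lemma A.1 (Ensemble Bounds).** *Every ensemble satisfies*

$$q_\rho\le\mathcal E^{1/2},\qquad|q_\rho(x)-q_\rho(y)|\le2\mathcal E^{3/4}|x-y|^{1/2},\qquad J\le\tfrac12\log\frac{e\,\mathcal E}{2\pi}.$$

*Proof.* We have $\phi_k(x)^2=\int_0^x\phi_k\phi_k'-\int_x^1\phi_k\phi_k'\le\|\phi_k'\|_2$. Averaging gives the first bound. The second follows from the first and

$$\big|q_\rho(x)^{1/2}-q_\rho(y)^{1/2}\big|^2\le\sum_k\lambda_k(\phi_k(x)-\phi_k(y))^2\le\mathcal E|x-y|.$$

For the third, let $\widetilde q=\sum_k\lambda_k|\widehat\phi_k|^2$. Both $q_\rho$ and $\widetilde q$ are bounded, so Theorem 2.1 of Frank and Lieb (2012) applies. In our Fourier convention it reads

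$$-\int q_\rho\log q_\rho-\int\widetilde q\log\widetilde q\ge S+\log2\pi.$$

The density $\widetilde q$ has second moment $\mathcal E$, so its entropy is at most $\frac12\log(2\pi e\mathcal E)$. Rearranging gives the claim. ∎

*Proof of Proposition 3.2.* Monotonicity is immediate, and Lemma A.1 gives the inequality in (ii).

For the asymptotics, take $\phi_k(x)=\sqrt2\sin(\pi kx)$ and $\lambda_k\propto e^{-\beta\pi^2k^2}$ for $1\le k\le1/\beta$. As $\beta\to0$, Riemann sums show that the normalizing constant is asymptotic to $(4\pi\beta)^{-1/2}$ and that $\beta\mathcal E\to1/2$. Since $D\ge0$,

$$J\ge S=\tfrac12\log\frac e{4\pi\beta}+o(1).$$

Choose $\beta=e^{1-2\alpha-2\epsilon}/(4\pi)$. For large $\alpha$ we get $J\ge\alpha$ and $\mathcal E\sim(2\pi/e)e^{2\alpha+2\epsilon}$. This proves (ii) and finiteness.

For convexity, identify an ensemble with the operator $\sum_k\lambda_k\phi_k\otimes\phi_k$. A mixture $\rho=t_0\rho_0+t_1\rho_1$ becomes an ensemble after diagonalization. Both $\mathcal E$ and $q_\rho$ are linear in the operator.

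Holevo's (1973) bound concerns positive semidefinite matrices $M_1,\dots,M_r$ summing to the identity. If $H(\rho)$ is the Shannon entropy of $(\operatorname{tr}\rho M_j)_{j\le r}$, it states that

$$H(\rho)-\sum_it_iH(\rho_i)\le S(\rho)-\sum_it_iS(\rho_i).$$

Let $M_j$ be multiplication by the indicator of $[(j-1)/r,j/r)$, compressed to the span of the two ensembles. Then $H(\rho)=\log r-D(\rho)+o(1)$ as $r\to\infty$, and likewise for $\rho_0$ and $\rho_1$. Hence $J$ is concave and $\Lambda$ is convex.

For (i), put $\phi_*(x)=\sqrt2\sin\pi x$. The identities $\phi_*^2=1-\cos2\pi x$ and $\log\phi_*^2=-\log2-2\sum_{k\ge1}k^{-1}\cos2\pi kx$ give $\int\phi_*^2\log\phi_*^2=\log(e/2)$. So the ensemble consisting of $\phi_*$ alone has $\mathcal E=\pi^2$ and $J=\log(e/2)$.

Expanding in sines shows that every unit vector $\phi\in H_0^1(0,1)$ satisfies

$$\|\phi'\|_2^2\ge\pi^2+3\pi^2\big(1-\langle\phi,\phi_*\rangle^2\big).$$

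In particular, $\Lambda=\pi^2$ on $(-\infty,\log(e/2)]$.

Now take any sequence of ensembles with $\mathcal E\to\pi^2$. Cauchy-Schwarz gives $\|\phi^2-\phi_*^2\|_1\le2(1-\langle\phi,\phi_*\rangle^2)^{1/2}$, so $q_\rho\to\phi_*^2$ in $L^1$. These densities are uniformly bounded by Lemma A.1, so $D\to\log(e/2)$. The Gibbs variational principle (Frank and Lieb, 2012, Lemma 3.1) gives, for every $\beta>0$,

$$S\le\beta(\mathcal E-\pi^2)+\log\sum_{k\ge1}e^{-\beta\pi^2(k^2-1)}.$$

Taking $\beta$ large shows that $S\to0$. Thus $J\to\log(e/2)$, and so $\Lambda(\alpha)>\pi^2$ for $\alpha>\log(e/2)$. Convexity then gives strict monotonicity. ∎

### A.2 The Lower Bound

The first lemma bounds the imbalance under every sign vector at once. Its proof follows the decoupling and contraction argument of Rudelson and Vershynin (2007, Theorem 1.5).

**Lemma A.2 (Unavoidable Imbalance).** *Let $f_k$ be finitely many bounded functions that vanish outside a set $A$ with $P(\psi\in A)\le w$, and let $\lambda_k\ge0$. Put $t=\sum_k\lambda_kE[f_k^2]$. Suppose that $\sum_k\lambda_k(E[f_kg])^2\le\mu E[g^2]$ for all $g\in L^2(P_\psi)$. Then*

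$$\frac1nE\min_{z\in\{\pm1\}^n}\sum_k\lambda_k\Big(\sum_iz_if_k(\psi_i)\Big)^2\ge t-n\mu w-6\sqrt{n\mu wt}.$$

*Proof.* Let $G(x,y)=\sum_k\lambda_kf_k(x)f_k(y)$. The quantity minimized is $\sum_{i,j}z_iz_jG(\psi_i,\psi_j)$, whose diagonal part has mean $nt$. We may assume $n\ge2$.

The integral operator $G$ on $L^2(P_\psi)$ has norm at most $\mu$. Hence $E[G(x,\psi)^2]\le\mu G(x,x)$. Using the support condition and Cauchy-Schwarz, we get

$$\kappa\equiv E_x\big(E_yG(x,y)^2\big)^{1/2}\le\sqrt{\mu wt},\qquad\sup_{|g|\le1}E|Gg|\le\mu w.$$

Let $\varepsilon_j$ be independent random signs. For a bounded class $\mathcal F$ in the span of the $f_k$, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, equation (4.20)) give

$$E\sup_{f\in\mathcal F}\sum_{j=1}^r|f(\psi_j)|\le r\sup_{f\in\mathcal F}E|f|+2E\sup_{f\in\mathcal F}\sum_{j=1}^r\varepsilon_jf(\psi_j).\tag{A.3}$$

Take $\mathcal I\subset\{1,\dots,n\}$ of size $r=\lfloor n/2\rfloor$. Put $r'=n-r$ and $u_z=\sum_{i\in\mathcal I}z_iG(\psi_i,\cdot)$. Applying (A.3) conditionally on the units in $\mathcal I$ yields

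$$E\max_z\sum_{j\notin\mathcal I}|u_z(\psi_j)|\le r'E\max_z\|u_z\|_{L^1(P_\psi)}+2E\sum_{i\in\mathcal I}\Big|\sum_{j\notin\mathcal I}\varepsilon_jG(\psi_i,\psi_j)\Big|.$$

The last term is at most $2r\sqrt{r'}\kappa$. By duality,

$$\max_z\|u_z\|_{L^1(P_\psi)}=\sup_{|g|\le1}\sum_{i\in\mathcal I}|Gg(\psi_i)|.$$

A second use of (A.3) bounds its mean by

$$r\mu w+2E\Big\|\sum_{i\in\mathcal I}\varepsilon_iG(\psi_i,\cdot)\Big\|_{L^1(P_\psi)}\le r\mu w+2\sqrt r\,\kappa.$$

If $\mathcal I$ is drawn uniformly, each ordered pair $i\ne j$ has $i\in\mathcal I$ and $j\notin\mathcal I$ with probability $rr'/(n(n-1))$. Averaging over $\mathcal I$ and using $r,r'\ge(n-1)/2$ gives

$$\frac1nE\max_z\Big|\sum_{i\ne j}z_iz_jG(\psi_i,\psi_j)\Big|\le(n-1)\Big(\mu w+\frac{2\kappa}{\sqrt r}+\frac{2\kappa}{\sqrt{r'}}\Big)\le n\mu w+6\sqrt n\,\kappa.\qquad∎$$

The next lemma turns an ensemble into a hard family. A smooth cutoff confines the family to a small region, so that units outside the region cannot help to balance it.

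**Lemma A.3 (Ensemble Lower Bound).** *For every ensemble and every $s>0$,*

$$\liminf_{d\to\infty}\ \inf_{n\ge1}\ R_{n,d}(s)\Big(1+e^{2(\alpha_{n,d}-J)_+}\mathcal E\Big)^s\ge4\overline p.$$

*Proof.* We may assume $\phi_k\in C_c^\infty(0,1)$. Indeed, approximation in $H_0^1$ followed by orthonormalization changes $\mathcal E$ and $J$ arbitrarily little, because convergence in $H_0^1$ implies uniform convergence.

*Step 1: Localization.* Fix $\epsilon>0$. Put

$$U=\log(q_\rho+\epsilon),\qquad\bar u=\int q_\rho U\ge D,\qquad\bar U(x)=\frac1d\sum_jU(x_j).$$

Choose $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$, $\chi(\bar u)=1$, and $\chi=0$ on $(-\infty,\bar u-\epsilon]$. For $\mathbf k=(k_1,\dots,k_d)$, set $\lambda_{\mathbf k}=\prod_j\lambda_{k_j}$, $\phi_{\mathbf k}(x)=\prod_j\phi_{k_j}(x_j)$, and

$$f_{\mathbf k}=1\{\lambda_{\mathbf k}\le e^{-d(S-\epsilon)}\}\,\chi(\bar U)\,\phi_{\mathbf k}.$$

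These functions vanish outside $A=\{x\in Q:\bar U(x)>\bar u-\epsilon\}$. Since $\int_0^1e^U=1+\epsilon$, Markov's inequality and Bessel's inequality give

$$|A|\le e^{-d(D-2\epsilon)},\qquad\sum_{\mathbf k}\lambda_{\mathbf k}\langle f_{\mathbf k},g\rangle^2\le e^{-d(S-\epsilon)}\|g\|_{L^2(Q)}^2.\tag{A.4}$$

Under the law $\lambda_{\mathbf k}\phi_{\mathbf k}(x)^2dx$, the pairs $(k_j,x_j)$ are iid. Hence $-d^{-1}\log\lambda_{\mathbf k}\to S$ and $\bar U\to\bar u$ in probability. It follows that

$$\sum_{\mathbf k}\lambda_{\mathbf k}\|f_{\mathbf k}-\phi_{\mathbf k}\|_2^2\to0.\tag{A.5}$$

*Step 2: Frequencies.* Let $\nu_d$ be the image of the measure $\sum_{\mathbf k}\lambda_{\mathbf k}|\widehat f_{\mathbf k}(\omega)|^2d\omega$ under $\omega\mapsto|\omega|^2/d$. With $\phi_{\mathbf k}$ in place of $f_{\mathbf k}$, the coordinates of $\omega$ would be iid with second moment $\mathcal E$. By (A.5) and Plancherel's identity, that replacement changes the measure by $o(1)$ in total variation. So $\nu_d$ converges weakly to the unit mass at $\mathcal E$.

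We claim that every moment of $\nu_d$ is bounded uniformly in $d$. For an integer $r\ge1$ and unit vectors $g_j\in L^2(\mathbb R)$, Jensen's inequality gives

$$\Big\|\prod_jg_j(x_j)\Big\|_{H^r_{\rm av}}^2\le\frac1d\sum_j\|g_j\|_{H^r(\mathbb R)}^2.$$

By Fourier inversion,

$$\chi(\bar U(x))\phi_{\mathbf k}(x)=(2\pi)^{-1/2}\int\widehat\chi(\xi)\prod_j\Big(e^{i\xi U(x_j)/d}\phi_{k_j}(x_j)\Big)d\xi.$$

Each factor is a unit vector with $H^r$ norm at most $C(1+|\xi|)^r$, uniformly in $d$ and $k_j$. Since $\widehat\chi$ decays rapidly, Minkowski's inequality proves the claim.

Consequently, uniformly in $a\in(0,1]$,

$$\int\Big(1+\frac y{a^2}\Big)^sd\nu_d(y)\le\Big(1+\frac{\mathcal E}{a^2}\Big)^s\int\max\Big(1,\frac y{\mathcal E}\Big)^sd\nu_d(y)=(1+o(1))\Big(1+\frac{\mathcal E}{a^2}\Big)^s.\tag{A.6}$$

*Step 3: Rescaling.* Put $a=\exp\{-4\epsilon-(\alpha_{n,d}-J)_+\}$ and $m_{\mathbf k}(x)=a^{-d/2}f_{\mathbf k}(x/a)$. The left side of (A.6) equals $\sum_{\mathbf k}\lambda_{\mathbf k}\|m_{\mathbf k}\|_{H^s_{\rm av}}^2$.

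Let the covariate density equal $\overline p$ on $[0,a]^d$ and be constant on the rest of $Q$. Since $a^d\le e^{-4\epsilon d}$, it satisfies the density bounds for large $d$. By (A.4) and (A.5), Lemma A.2 applies to the $m_{\mathbf k}$ with

$$t=\overline p-o(1),\qquad\mu=\overline p\,e^{-d(S-\epsilon)},\qquad w=\overline p\,a^de^{-d(D-2\epsilon)}.$$

Our choice of $a$ gives $n\mu w\le\overline p^{\,2}e^{-\epsilon d}$.

Take $Y(0)=Y(1)$ proportional to $m_{\mathbf k}(\psi)$. Because (2.1) is quadratic in $m$, every design satisfies

$$\sup_{P\in\mathcal P_d^s}\mathcal V_n(\sigma,P)\sum_{\mathbf k}\lambda_{\mathbf k}\|m_{\mathbf k}\|^2_{H^s_{\rm av}}\ge\frac4nE\sum_{\mathbf k}\lambda_{\mathbf k}\Big(\sum_iZ_im_{\mathbf k}(\psi_i)\Big)^2\ge4\overline p-o(1),$$

uniformly in $n$ and $\sigma$. Apply (A.6) and let $\epsilon\to0$. ∎

### A.3 Proofs for Section 4

*Proof of Proposition 4.1.* Let $\mathsf H=-b\Delta-T$ on $I^d$ with Dirichlet boundary conditions. Its eigenpairs $(\beta_i,\Phi_i)$ satisfy

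$$\sum_ie^{-\beta_i}\Phi_i(x)\Phi_i(y)=\prod_jh(x_j,y_j).$$

Fix $M>0$, to be chosen below. Put $\tau=M/d$, and take $d$ large enough that $\tau\le1/2$. Define $G$ by $\widehat G=e^{\tau b|\omega|^2}\widehat F$, so that $\|G\|_2\le e^{MbL}$.

*Step 1: Comparing two heat flows.* Let $B$ be Brownian motion started at zero with generator $b\Delta$. Then $F(x)=E[G(x+B_\tau)]$. For $x\in Q$, the Feynman-Kac formula gives

$$\widetilde F(x)\equiv e^{-\tau\ell(x)}\big(e^{-\tau\mathsf H}G|_{I^d}\big)(x)=E[W_x\,G(x+B_\tau)],$$

where

$$W_x=1\{x+B_t\text{ stays inside }I^d\text{ for }t\le\tau\}\exp\Big(\int_0^\tau T(x+B_t)\,dt-\tau\ell(x)\Big).$$

The indicator vanishes with probability at most $2d\exp\{-\delta^2d/(4bM)\}$, which tends to zero.

Extend $U$ continuously by constants outside $I$, and let $\omega_U$ be its modulus of continuity. The exponent is bounded in absolute value by $M(2\|U\|_\infty+1)$. Its mean absolute value is at most

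$$\tau+M\sup_{t\le\tau}E\big[\omega_U(|B_t^{(1)}|)\big],$$

which also tends to zero. Hence $\eta_d\equiv\sup_{x\in Q}E[(1-W_x)^2]\to0$. By Cauchy-Schwarz,

$$\|F-\widetilde F\|_{L^2(Q)}^2\le\eta_d\int_QE[G(x+B_\tau)^2]\,dx\le\eta_d\,e^{2MbL}.$$

*Step 2: Spectral truncation.* Group the strata into blocks

$$C_r=\{x\in Q:r\gamma d\le\ell(x)<(r+1)\gamma d\},\qquad r\in\mathbb Z.$$

At most $N_0=2(\|U\|_\infty+1)/\gamma+2$ blocks are nonempty. Put $t_r=d(bL+\gamma-r\gamma)$ and

$$u_r=\sum_{\beta_i\le t_r}e^{-\tau\beta_i}\langle G,\Phi_i\rangle\Phi_i,\qquad g(x)=e^{-\tau\ell(x)}u_r(x)\quad\text{for }x\in C_r.$$

Then

$$\|\widetilde F-g\|_{L^2(C_r)}\le e^{-Mr\gamma}e^{-\tau t_r}\|G\|_2\le e^{-M\gamma}.$$

Therefore $\|F-g\|_{L^2(Q)}\le N_0^{1/2}e^{-M\gamma}+\eta_d^{1/2}e^{MbL}$. Choose $M$ so that the first term is at most $\epsilon/2$. The second is at most $\epsilon/2$ for large $d$.

*Step 3: The kernel norm.* With respect to the kernel $\prod_jh(x_j,y_j)$, the squared norm of $u_r$ is at most

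$$\sum_{\beta_i\le t_r}e^{(1-2\tau)\beta_i}\langle G,\Phi_i\rangle^2\le e^{(1-2\tau)t_r+2MbL}.$$

A stratum $\ell$ in block $r$ has $\ell+t_r\le d(bL+2\gamma)$. Since $K$ is block diagonal over strata, that stratum contributes at most

$$e^{\ell+1}c^d\,e^{-2\tau\ell}\,e^{(1-2\tau)t_r+2MbL}\le e\,\big(c\,e^{bL+2\gamma}\big)^d$$

to $\|g\|_K^2$. There are at most $2d\|U\|_\infty+2$ strata. ∎

*Proof of Proposition 4.2.*

*Step 1: A supporting line.* We first find $b_0>0$ such that

$$\Phi\equiv\sup_\rho\{J(\rho)-b_0\mathcal E(\rho)\}<\alpha-b_0L.\tag{A.7}$$

Let $\xi\ge0$ be a subgradient of $\Lambda$ at $\alpha$. Every ensemble satisfies $\mathcal E\ge\Lambda(J)\ge\Lambda(\alpha)+\xi(J-\alpha)$. If $\xi>0$, the choice $b_0=1/\xi$ gives $\Phi\le\alpha-b_0\Lambda(\alpha)$, and (A.7) follows.

If $\xi=0$, then $\mathcal E\ge\Lambda(\alpha)$ for every ensemble. Lemma A.1 gives $J\le\mathcal E$, so $\Phi\le-(b_0-1)\Lambda(\alpha)$ for $b_0\ge1$. Thus (A.7) holds for large $b_0$.

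*Step 2: A fixed point.* Fix $\epsilon>0$. For a continuous probability density $q$ on $[0,1]$, put $U_q=\log(q+\epsilon)$. Let $(\mu_j,\phi_j)$ be the Dirichlet eigenpairs of $-b_0\partial^2-U_q$ on $[0,1]$, in increasing order, and let $h_q$ be the corresponding heat kernel. Define

$$\zeta=\sum_je^{-\mu_j},\qquad(\Psi q)(x)=h_q(x,x)/\zeta.$$

Let $\zeta_N$ be the $N$th partial sum. Let $\rho_N$ be the ensemble with weights $e^{-\mu_j}/\zeta_N$ on $\phi_1,\dots,\phi_N$. Jensen's inequality gives $\int q_{\rho_N}U_q\le D(\rho_N)+\log\int e^{U_q}$, so

$$\log\zeta_N=S(\rho_N)-b_0\mathcal E(\rho_N)+\int q_{\rho_N}U_q\le J(\rho_N)-b_0\mathcal E(\rho_N)+\epsilon.\tag{A.8}$$

In particular, $\log\zeta\le\Phi+\epsilon$.

We also have $\log\zeta_N\ge-\mu_1\ge\log\epsilon-b_0\pi^2$. Together with (A.8) and $J\le\frac12\log\mathcal E$, this bounds $\mathcal E(\rho_N)$ by a constant $C$ independent of $q$ and $N$. Now $q_{\rho_N}\to\Psi q$ pointwise. By Lemma A.1, $\Psi q$ lies in the set $\mathcal C$ of probability densities that are bounded by $C^{1/2}$ and have $\frac12$-Hölder constant at most $2C^{3/4}$. This set is convex and compact in $C[0,1]$.

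The Feynman-Kac formula gives $e^{-\eta}h_{q'}\le h_q\le e^\eta h_{q'}$ with $\eta=\|q-q'\|_\infty/\epsilon$. Hence $\Psi$ is continuous on $\mathcal C$. By Schauder's theorem it has a fixed point $q$, for which

$$h_q(x,x)=\zeta q(x)\le e^{\Phi+\epsilon}e^{U_q(x)}\qquad\text{for all }x\in[0,1].$$

*Step 3: Stretching the interval.* Set $b=(1+2\delta)^2b_0$ and $U(x)=U_q(y)$, where $y=(x+\delta)/(1+2\delta)$. Then $h(x,x)=h_q(y,y)/(1+2\delta)$, so

$$\log c+bL\le\Phi+\epsilon+(1+2\delta)^2b_0L.$$

By (A.7), this is below $\alpha$ when $\epsilon$ and $\delta$ are small. ∎

*Proof of Theorem 4.3.* The matrix $\Gamma$ is positive definite with diagonal entries at most one. For such a matrix, GSW applied to the columns of $\Gamma^{1/2}$ satisfies $E[Z|\psi_{1:n}]=0$ and $\operatorname{Cov}(Z|\psi_{1:n})\preceq\Gamma^{-1}$ (Harshaw et al., 2024, Lemma 6.1 and Theorem 6.3). In particular, $\sigma^*\in\mathcal D_n$.

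Let $y_i=m(\psi_i)$, and use $y'\Gamma^{-1}y=\sup_u\{2u'y-u'\Gamma u\}$. For any $0\le j\le d$ and any $g$, we drop the other kernels from (4.2) and apply (A.1). This gives

$$y'\Gamma^{-1}y\le\Big(1+\frac1d\Big)\sum_i(m-g)(\psi_i)^2+(d+1)^2\|g\|_{K_j}^2.$$

By (2.1), we obtain the following form of the oracle inequality of Cytrynbaum (2026):

$$\mathcal V_n(\sigma^*,P)\le4\overline p\Big(1+\frac1d\Big)\|m-g\|_{L^2(Q)}^2+\frac{4(d+1)^2}n\|g\|_{K_j}^2.\tag{A.9}$$

By passing to subsequences, it suffices to treat sequences with $d\to\infty$ and $\alpha_{n,d}\to\alpha\in[0,\infty]$.

*Case $\alpha<\infty$.* Fix $j$ with $a_j<\alpha$. By continuity of $\Lambda$, we can take $L_j$ arbitrarily close to $\Lambda(\alpha)$. For the triple defining $K_j$, choose $\gamma>0$ with $\log c+bL_j+2\gamma\le a_j$.

Apply Proposition 4.1 to $F=m^{L_j}$. The last term of (A.9) is then $O(d^3e^{d(a_j-\alpha_{n,d})})$, which tends to zero. By (A.2),

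$$\limsup\ \sup_{P\in\mathcal P_d^s}\mathcal V_n(\sigma^*,P)\le4\overline p\,\big((1+L_j)^{-s/2}+\epsilon\big)^2.$$

Let $\epsilon\to0$ and $L_j\to\Lambda(\alpha)$.

*Case $\alpha=\infty$.* We have $K_0(x,y)=(2\pi)^{-d}\int e^{i\omega'(x-y)}r(\omega)\,d\omega$. With $t=|\omega|^2/(dL_0)$, the Gaussian Fourier transform gives

$$n\,r(\omega)=\int_0^1u^{-d/2}\exp\Big\{\frac d2\Big(1-\frac tu\Big)\Big\}\,du.$$

Fix $\theta\in(0,1)$. For $0<t\le\theta^2$, restrict the integral to $[t,t/\theta]$. When $d/2\ge s+1$, this yields

$$\frac1{n\,r(\omega)}\le\frac{(t/\theta)^{d/2-1}}{1-\theta}\le\frac{\theta^{d/2-1-2s}}{1-\theta}\,t^s.$$

Take $g=m^{\theta^2L_0}$. By (A.1) and Cauchy-Schwarz, $\|g\|_{K_0}^2\le\int|\widehat g|^2/r$. Also $\int|\widehat m|^2t^s\,d\omega\le L_0^{-s}$. So the last term of (A.9) is $o(L_0^{-s})$, and

$$\sup_{P\in\mathcal P_d^s}\mathcal V_n(\sigma^*,P)\le\big(4\overline p\,\theta^{-2s}+o(1)\big)L_0^{-s}.$$

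Proposition 3.2(ii) gives $L_0\sim1+\Lambda(\alpha_{n,d})$. Let $\theta\to1$. ∎

### A.4 The Main Theorem and Its Consequences

*Proof of Theorem 3.3.* Theorem 4.3 supplies the upper bound. For the lower bound, we may again suppose that $\alpha_{n,d}\to\alpha\in[0,\infty]$.

If $\alpha<\infty$, apply Lemma A.3 to an ensemble with $J\ge\alpha$ and $\mathcal E\le(1+\epsilon)\Lambda(\alpha)$. Then $(\alpha_{n,d}-J)_+\to0$ and $\Lambda(\alpha_{n,d})\to\Lambda(\alpha)$.

If $\alpha=\infty$, Proposition 3.2(ii) provides an ensemble with $\mathcal Ee^{-2J}\le(1+\epsilon)2\pi/e$. Eventually,

$$e^{2(\alpha_{n,d}-J)_+}\mathcal E\le(1+\epsilon)\Lambda(\alpha_{n,d}).$$

In both cases Lemma A.3 gives $\liminf R_{n,d}(s)/v_s(\alpha_{n,d})\ge(1+\epsilon)^{-s}$. Let $\epsilon\to0$. ∎

*Proof of Corollaries 3.4 and 3.5.* Coin flips have $\mathcal V_n=4E[m(\psi)^2]$, as does every design when $n=1$. Hence $R_d^{\rm iid}(s)=R_{1,d}(s)\to4\overline p(1+\pi^2)^{-s}$. Corollary 3.4 and Corollary 3.5(i) now follow from Theorem 3.3 and Proposition 3.2.

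For Corollary 3.5(ii), the function $v_s$ is continuous and nonincreasing, and it decreases strictly to zero on $[\log(e/2),\infty)$. Fix $\epsilon>0$. By the uniformity in Theorem 3.3, for large $d$ we have $R_{n,d}(s)>v$ whenever $\alpha_{n,d}\le\alpha_v-\epsilon$, and $R_{n,d}(s)<v$ whenever $\alpha_{n,d}\ge\alpha_v+\epsilon$. ∎

*Proof of the claim in Remark 3.6.* Take $U=0$ in the proof of Proposition 4.1. There is only one stratum, and $g$ lies in the span of the $\Phi_i$ with $\beta_i\le d(bL+\gamma)$. This span has dimension at most

$$\Big(e^{bL+\gamma}\sum_{k\ge1}e^{-b\pi^2k^2/(1+2\delta)^2}\Big)^d.$$

Choose $b$ large, and then choose $L-\pi^2$, $\gamma$ and $\delta$ small and positive. The base is then below $e^\alpha$, so the dimension is $o(n)$. By (A.2), the limiting squared error is at most $(1+L)^{-s}$. ∎

### A.5 Proofs for Section 5

*Proof of Proposition 5.1.* Fix $L>0$. Put $\delta=d^{-1/2}$ and

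$$G(x)=m^L(x)\,\big(1-\operatorname{dist}(x,Q)/\delta\big)_+.$$

Then $G\in H_0^1((-\delta,1+\delta)^d)$ and $\|\nabla G\|_2^2\le2d(1+L)$. Hardy's inequality in each coordinate gives

$$\int G(x)^2\sum_j(x_j+\delta)^{-2}\,dx\le8d(1+L).$$

Let $A$ be the set of $x\in Q$ with at least $\sqrt d/2$ coordinates in $[0,\delta]$. On $A$ the sum is at least $d^{3/2}/8$, so $\int_A(m^L)^2\le64(1+L)/\sqrt d$. Chebyshev's inequality gives $|Q\setminus A|\le4/\sqrt d$. Therefore

$$\|m\|_{L^2(Q)}\le\big(2B+8\sqrt{1+L}\big)d^{-1/4}+(1+L)^{-s/2}.$$

Let $d\to\infty$ and then $L\to\infty$, and use $\mathcal V_n\le4\overline p\,\|m\|_{L^2(Q)}^2$. ∎

*Proof of Theorem 5.2.* Consider the law on $\mathbb Z$ with weights $e^{-4\pi^2bk^2}/\vartheta(b)$, and let $L_b$ be its mean of $4\pi^2k^2$. Its entropy $bL_b+\log\vartheta(b)$ decreases continuously and strictly from $\infty$ to $0$. Choose $b$ so that this entropy equals $\alpha$. The Gibbs inequality gives $\alpha\le b'L_b+\log\vartheta(b')$ for all $b'>0$, with equality at $b'=b$. Hence $\Lambda_{\rm per}(\alpha)=L_b$.

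Let $\mathcal K_d(L)=\{k\in\mathbb Z^d:4\pi^2|k|^2\le dL\}$, and let $N_d(L)$ be its cardinality.

*Upper bound.* For $0<L<L_b$,

$$N_d(L)\le\big(e^{bL}\vartheta(b)\big)^d=e^{d(\alpha-b(L_b-L))}.$$

Use the design (4.2) with every kernel replaced by

$$K(x,y)=N_d(L)^{-1}\sum_{k\in\mathcal K_d(L)}\cos\big(2\pi k'(x-y)\big).$$

The Fourier projection $g$ of $m$ onto $\mathcal K_d(L)$ satisfies $\|g\|_K^2\le N_d(L)$ and $\|m-g\|_{L^2(Q)}^2\le(1+L)^{-s}$. So (A.9) gives $\limsup R^{\rm per}_{n,d}\le4\overline p(1+L)^{-s}$.

*Lower bound.* For $L>L_b$, choose $b'<b$ with $L_{b'}<L$. The law at $b'$ has entropy above $\alpha$. Counting its typical sequences shows that $N\equiv N_{d-1}(L)$ satisfies $n/N\to0$.

Fix $a\in(0,1)$ with $\overline pa+\underline p(1-a)\le1$. Let the covariate density equal $\overline p$ on $\{x_1\le a\}$ and be constant elsewhere. Fix $\eta\in C_c^\infty(0,a)$ with $\|\eta\|_2=1$. For $k\in\mathcal K_{d-1}(L)$, put

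$$f_k(x)=\eta(x_1)\big[\cos(2\pi k'x_{2:d})+\sin(2\pi k'x_{2:d})\big].$$

These functions are orthonormal in $L^2(Q)$ and bounded by $B_0=\sqrt2\,\|\eta\|_\infty$. If $\eta_j$ denote the Fourier coefficients of $\eta$, then

$$1\le\|f_k\|_{\rm per}^2\le(1+L)^s\sum_{j\in\mathbb Z}|\eta_j|^2\big(1+4\pi^2j^2/d\big)^s=(1+L)^s(1+o(1)).$$

Thus each $f_k/\|f_k\|_{\rm per}$ belongs to the class. Apply Lemma A.2 with $\lambda_k=1/N$, $t=\overline p$, $\mu=\overline p/N$ and $w=1$. Together with (2.1), it gives $\liminf R^{\rm per}_{n,d}\ge4\overline p(1+L)^{-s}$.

Letting $L\to L_b$ in both bounds completes the proof. ∎
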